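# On the tightest open-loop interval estimator for linear systems: a proof by sign reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bako and Andrieu identified the tightest open-loop interval estimator for a continuous-time linear time-invariant system with Hurwitz state matrix, when the initial state and the input lie in known bounded intervals. This note gives a short, self-contained proof of their theorem. For each time and each state coordinate, a reversal of signs permutes the uncertain data and makes that coordinate a nondecreasing function of them. Enclosure and tightness then follow together. The signs are those of the classical worst-case input, but using them as a change of variables removes the need to prove a bound and its attainment separately.

## I. Introduction

When the initial state and the input of a system are known only through bounds, one may ask for guaranteed bounds on its state. Interval estimators provide them. They originate in [1], have been developed for linear systems in [2] and many other works, and are surveyed in [3]. Since any enclosure remains valid when enlarged, the natural question is which one is smallest.

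Bako and Andrieu [4, Theorem 1] answered this question for continuous-time Linear Time Invariant (LTI) systems with Hurwitz state matrix, in open loop, that is, without measurements. Their proof rests on a lemma about images of intervals under integral operators. Their discrete-time study [5] refers to their continuous-time work for the proof of its own key lemma. The formula can also be reached by two older routes. One is the support function calculus for reachable sets [6], [7]; see [8, Eq. (26)] for chains of integrators with time-varying input bounds. The other is the worst-case input argument, familiar from Bulgakov's problem of accumulated disturbances [9] and from the computation of peak-to-peak gains [10]. The latter gives the simplest earlier proof known to us. It bounds the state by the triangle inequality and then constructs data that achieve equality.

We prove the theorem of [4] in full by one change of variables. After centering, the set of admissible data is unchanged by sign reversals. The signs of the coefficients multiplying the data therefore do not affect the range of a state coordinate. We may take all these coefficients nonnegative, and the extreme values can then be read off.

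The ingredients are not new. The sign pattern is that of [9], [10], and changing signs to obtain monotonicity is standard for monotone systems [11]. The closest work in spirit is the sign-stable sensitivity method presented by Meyer, Coogan and Arcak [12, Lemma 3 and Corollary 5]. It selects opposite vertices coordinate by coordinate, for uncertain initial states and constant parameters. Our contribution is only the arrangement of the proof. It is much shorter than that of [4], while its advantage over the worst-case input argument, itself a few lines long, is small.

**Outline.** Section II fixes the setting. Section III proves the theorem and compares the proof with earlier ones. Section IV gives an example, and Section V concludes.

**Notations.** We write $\mathbb{R}_+=[0,\infty)$. Inequalities and absolute values of vectors and matrices are entrywise. An interval of $\mathbb{R}^n$ is a set $[\underline g,\overline g]=\{x:\underline g\le x\le\overline g\}$ with $\underline g\le\overline g$. A square matrix is *Hurwitz* if its spectrum lies in the open left half-plane.

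## II. Preliminaries

### A. Estimation problem settings

Let $A\in\mathbb{R}^{n\times n}$ and $B\in\mathbb{R}^{n\times n_w}$. We study the system

$$\dot x(t)=Ax(t)+Bw(t),\qquad t\in\mathbb{R}_+, \tag{1}$$

whose solutions are

$$x(t)=e^{At}x(0)+\int_0^t e^{A(t-\tau)}Bw(\tau)\,d\tau. \tag{2}$$

By time invariance, starting at time $0$ loses no generality.

**Assumption 1.** The initial state belongs to a known interval $[\underline x(0),\overline x(0)]$. The input $w$ is measurable and satisfies $\underline w(t)\le w(t)\le\overline w(t)$ for all $t\in\mathbb{R}_+$, where $\underline w\le\overline w$ are known, bounded and measurable.

We call every such pair $(x(0),w)$ *admissible*, and we write $\mathcal R(t)$ for the set of states (2) produced by admissible pairs. The next two definitions are those of [4], the first being specialized to open loop.

**Definition 1 (Open-loop interval estimator).** A causal map from the bounds in Assumption 1 to a pair of signals $(\underline x,\overline x)$ is an *open-loop interval estimator* for (1) if:

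- (a) $\mathcal R(t)\subset[\underline x(t),\overline x(t)]$ for all $t\in\mathbb{R}_+$;
- (b) bounded data produce bounded signals $\underline x$ and $\overline x$.

**Definition 2.** The *tightest interval* containing a set $\mathcal S\subset\mathbb{R}^n$ is an interval that contains $\mathcal S$ and lies inside every interval containing $\mathcal S$.

### B. Interval representation

The interval $[\underline g,\overline g]$ has center $c=(\overline g+\underline g)/2$ and radius $p=(\overline g-\underline g)/2$, and it equals $\{x:|x-c|\le p\}$. Let $(c_x(0),p_x(0))$ and $(c_w(t),p_w(t))$ be the centers and radii of the intervals in Assumption 1. Zero radii are allowed.

As $(x(0),w)$ runs over the admissible pairs, the deviations $z=x(0)-c_x(0)$ and $u=w-c_w$ run over exactly the set

$$\mathcal U=\big\{(z,u):\ |z|\le p_x(0),\ \ u\text{ measurable},\ \ |u(\tau)|\le p_w(\tau)\ \text{for all }\tau\big\}. \tag{3}$$

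## III. Open-loop interval estimator for LTI systems

### A. The tightest estimator

**Theorem 1** (Bako and Andrieu [4]). *Let Assumption 1 hold and let $A$ be Hurwitz. Put*

$$c_x(t)=e^{At}c_x(0)+\int_0^t e^{A(t-\tau)}B\,c_w(\tau)\,d\tau, \tag{4}$$

$$p_x(t)=\big|e^{At}\big|\,p_x(0)+\int_0^t\big|e^{A(t-\tau)}B\big|\,p_w(\tau)\,d\tau. \tag{5}$$

*Then $\underline x=c_x-p_x$ and $\overline x=c_x+p_x$ form an open-loop interval estimator for (1). For every $t\in\mathbb{R}_+$, the interval $[\underline x(t),\overline x(t)]$ is the tightest one containing $\mathcal R(t)$.*

*Proof.* Fix a time $t$ and a coordinate $i$. Let $f$ and $h(\tau)$ be the $i$-th rows of $e^{At}$ and $e^{A(t-\tau)}B$. Subtracting (4) from (2) gives

$$x_i(t)-c_{x,i}(t)=fz+\int_0^t h(\tau)u(\tau)\,d\tau,\qquad (z,u)\in\mathcal U. \tag{6}$$

Reverse the sign of $z_j$ wherever $f_j<0$, and that of $u_k(\tau)$ wherever $h_k(\tau)<0$. This operation preserves absolute values, preserves measurability because $h$ is continuous, and is its own inverse. It therefore permutes $\mathcal U$. Hence (6) takes the same set of values on $\mathcal U$ as

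$$|f|\,z+\int_0^t|h(\tau)|\,u(\tau)\,d\tau. \tag{7}$$

This expression is nondecreasing in $(z,u)$. Its extreme values are thus taken at the greatest and least elements $\pm(p_x(0),p_w)$ of $\mathcal U$, and by (5) they equal $\pm p_{x,i}(t)$. So the $i$-th coordinate has minimum $\underline x_i(t)$ and maximum $\overline x_i(t)$ on $\mathcal R(t)$. As $i$ is arbitrary,

$$\mathcal R(t)\subset[\underline g,\overline g]\quad\Longleftrightarrow\quad \underline g\le\underline x(t)\ \text{ and }\ \overline x(t)\le\overline g. \tag{8}$$

Read from right to left, (8) gives condition (a). Read from left to right, it gives tightness.

Formulas (4) and (5) are causal. Since $A$ is Hurwitz, the entries of $e^{As}$ decay exponentially, so $|e^{As}|$ is bounded and $|e^{As}B|$ is integrable on $\mathbb{R}_+$. Hence (4) and (5) are bounded for bounded data, which is condition (b). ∎

In particular, the interval of Theorem 1 lies at every time inside the interval returned by any other open-loop estimator. The restriction to open loop, which is also the setting of the theorem in [4], is necessary: a noiseless measurement of the whole state would give an interval of radius zero.

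**Remark 1.** The derivation of (8) does not use stability, and it uses the exponential form of the coefficients only to know that $h$ is measurable and bounded on $[0,t]$. It applies unchanged when $e^{At}$ and $e^{A(t-\tau)}B$ are replaced by any matrix $F$ and any bounded measurable matrix function $H(\tau)$ of compatible sizes. The same lines therefore also prove [4, Lemma 1].

### B. Comparison with earlier proofs

The proof above uses the solution formula (2), monotonicity of the integral and, for condition (b), the decay of $e^{As}$. The earlier routes compare with it as follows.

1) *The proof in [4].* It rescales the data to unit balls, solves a maximization and a minimization problem, and records points where the optima are attained. A further calculation compares the result with the center and radius of a competing interval. Here there is no rescaling or auxiliary lemma, and the final comparison is (8).

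2) *Support functions.* This route computes the support function of $\mathcal R(t)$ and evaluates it along the coordinate axes. It must exchange a supremum over inputs with an integral, which requires a measurable choice of maximizers. Here the extremal data for (7) are the given radii and their negatives, so no such exchange arises.

3) *Worst-case inputs.* This route makes two passes over (6). The first bounds it by the triangle inequality. The second builds an initial state and an input from the signs of $f$ and $h$, checks that they are admissible, and verifies equality. Here a single substitution preserves the whole set of values, so there is no estimate whose sharpness remains to be checked. Undoing the substitution at $\pm(p_x(0),p_w)$ recovers worst-case data of the classical kind. The gain is thus one step fewer, and we do not claim an idea independent of that argument.

## IV. An illustrative example

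Take $x(0)=0$, $|w|\le1$ and

$$A=\begin{bmatrix}-1&1\\-1&-1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad\text{so that}\quad e^{As}B=e^{-s}\begin{bmatrix}\sin s\\ \cos s\end{bmatrix}.$$

For the first coordinate, the proof reverses the input at the times $\tau$ where $\sin(t-\tau)<0$. This turns the kernel into $e^{-s}|\sin s|$, for which the constant input $1$ is extremal. Hence

$$\max_{x\in\mathcal R(t)}x_1=\int_0^t e^{-s}|\sin s|\,ds\ \xrightarrow[t\to\infty]{}\ \frac{1+e^{-\pi}}{2(1-e^{-\pi})}\approx0.545.$$

For the second coordinate, the reversal takes place where $\cos(t-\tau)<0$. The change of variables thus depends on both $t$ and $i$. This is harmless, because an interval constrains each coordinate separately and tightness is required at each time separately.

## V. Conclusion

We have reproved the theorem of Bako and Andrieu on the tightest open-loop interval estimator for LTI systems with Hurwitz state matrix and interval-bounded data. A sign reversal reduces each coordinate to a nondecreasing function on a set with a least and a greatest element, which yields enclosure and tightness at once. Stability is needed only to keep the bounds finite over an infinite horizon. Implementation, approximation and closed-loop design are treated in [4], [5].
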